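\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bO}{\boldsymbol{\Omega}}

\title{\textbf{Validating the Anderson-Rubin Test for Peer Effects\\ without a Martingale Central Limit Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

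\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the Anderson-Rubin (AR) statistic of Jung and Liu, which tests for peer effects on an unknown network, is asymptotically standard normal under the null. The original proof expands the within transformation and then cites a martingale-based central limit theorem for many instruments. We leave the transformation intact and delete one error at a time. One Taylor expansion and one variance bound then show that the characteristic function nearly solves the Gaussian differential equation. No central limit theorem is cited, and the same argument covers the models with and without fixed effects. It needs six moments in place of eight, and it determines exactly when the fixed-effects result holds.
\end{abstract}

\section{Introduction}

The hard step in justifying a test with many instrumental variables (IVs) is to show that a large quadratic form is close to normal. The AR test of \citet{JL}, hereafter JL, is a case in point. It instruments the outcome of every potential peer by that peer's characteristics, so the number of IVs can be proportional to the sample size, as in \citet{Bekker}. The main result of JL, their Proposition 2, is that the statistic is asymptotically standard normal in a panel with individual and time effects. Their Proposition 1 treats the panel without these effects.

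Existing proofs in this literature take the hard step from elsewhere. JL use Lemma A2 of \citet{HHN} and Lemma A2 of \citet{Chao}; see also \citet{CMS}. Those lemmas rest on the martingale central limit theorem (CLT) and on estimates for fourfold sums of entries of a projection matrix over ordered indices. More recently, \citet{CLG} propose a different statistic that allows for heteroskedasticity, and use the CLT of \citet{deJong}. \citet{BJ} propose another for short panels.

In probability theory, it is well known that a quadratic form is nearly normal when its operator norm is small relative to its standard deviation. Forms with a nonzero diagonal, which fixed effects produce, are studied by \citet{GT}, \citet{BGK} and \citet{PS}. The proofs closest to ours use the method of \citet{Stein}. \citet{Chatterjee} treats random signs and \citet{SZ} treat i.i.d.\ variables, both with a zero diagonal. \citet{DE} allow a diagonal for sub-Gaussian variables, by a multivariate embedding. Each of these three applies a general normal approximation theorem that has to be proved separately.

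We contribute a direct proof of both propositions of JL. It is simpler in two ways. First, the normal approximation is proved from scratch in about a page. The observations are never ordered, so the fourfold sums do not arise, and the inequality $\|\bB^2\|_F\le\|\bB\|\,\|\bB\|_F$ takes the place of their estimates. The diagonal is handled by the same Taylor expansion as the rest of the form. The deepest tool is L\'evy's continuity theorem. Second, the within transformation is used only as a projection with constant diagonal. This gives the exact variance of the leading term, and removes the remainder matrix that JL construct and bound.

The underlying devices are not ours. Deleting one variable is a Stein coupling in the sense of \citet{CR}, who, as we recall, also list such a coupling for quadratic forms. Running Stein's method on the characteristic function is due to \citet{Tikhomirov}. The residuals are written as a single projection of the errors in \citet{CLG} as well. What we add is their combination into a short complete argument, and the exact range of validity that it yields.

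Sections \ref{s2} and \ref{s3} state the results without and with fixed effects, and Section \ref{s4} concludes. Appendix \ref{aA} contains the proofs. Appendix \ref{aB}, which the proofs do not use, shows that the cases we leave out are cases where the claim is false.

Matrices and vectors are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_p=(\E|U|^p)^{1/p}$ for a random variable $U$. All projections are orthogonal, and $\bP_{\mathbf{M}}$ projects onto the column space of $\mathbf{M}$.

\section{AR Test without Fixed Effects}\label{s2}

There are $n\ge2$ individuals, $T\ge2$ periods and $N=nT$ observations, and limits are taken as $N\to\infty$. Individual $i$ has an arbitrary set $\mathcal{N}_i\subseteq\{1,\dots,n\}\setminus\{i\}$ of potential peers, and
\begin{equation}\label{model}
y_{it}=\sum_{j\in\mathcal{N}_i}\alpha_{ij}y_{jt}+\bX_{it}\boldsymbol{\beta}+u_{it},
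\end{equation}
where $\bX_{it}$ has fixed dimension $L$. The null hypothesis $H_0$ is that every $\alpha_{ij}$ is zero. Stacking period by period gives $\mathbf{y}=\bX\boldsymbol{\beta}+\bu$ under $H_0$.

The IV matrix $\bZ$ has a block of columns for each pair $(i,j)$ with $j\in\mathcal{N}_i$. This block holds $\bX_{jt}$, or fixed linear combinations of its entries, in row $(i,t)$, and zeros in the rows of other individuals. Let $\bP=\bP_{[\bX,\bZ]}$ have rank $K$ and diagonal part $\bD=\mathrm{diag}(p_{ii})$. With $\widetilde{\bu}=(\bI_N-\bP_{\bX})\mathbf{y}$, the jackknife statistic is
\[
AR=\frac{\widetilde{\bu}'(\bP-\bD)\widetilde{\bu}}{\sqrt{K\widetilde{\Phi}}}.
\]
Here $\widetilde\Phi$ estimates $\Phi=\mathrm{plim}\,\frac2K\tr[(\bP-\bD)\bO(\bP-\bD)\bO]$, where $\bO=\E(\bu\bu'|\bX)$. As in JL, the limits that define the asymptotic variances are taken to exist. We maintain the following assumptions.\footnote{JL write the moment conditions given $\bX_{it}$, but their proofs hold the whole IV matrix fixed and use moment bounds that are uniform over observations. We state the assumptions in the form in which they are used. Conditioning on $\bX_{it}$ alone would allow $x_{it}=u_{i+1,t}$ (indices modulo $n$), which can put $\bu$ itself in the column space of $\bZ$.}

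\begin{description}
\item[Assumption 1] Given $\bX$, the $u_{it}$ are independent with mean zero, variances at least $\underline{\varsigma}^2>0$, and fourth moments bounded by a constant.
\item[Assumption 2] $K\to\infty$ and $\max_ip_{ii}\le C_p$ for a constant $C_p<1$.
\end{description}

\begin{proposition}\label{p1}
Let Assumptions 1 and 2 hold and let $\widetilde\Phi\overset{p}{\to}\Phi$. Then $AR\overset{d}{\to}N(0,1)$ under $H_0$.
\end{proposition}

Assumption 3 of JL, on the limits of $\bX'\bX/N$ and related matrices, is not needed.

\begin{remark}[Idea of the proof]
A centered quadratic form $W$ in independent errors is a sum of shares $G_i$, where each cross product is split equally between its two indices. Deleting error $i$ removes its cross products in full, and so lowers $W$ by a slightly different amount $\Delta_i$. Since $G_i$ has mean zero given the other errors, expanding a function $f$ around $W-\Delta_i$ gives $\E[Wf(W)]\approx\E[Vf'(W)]$, where $V$ is the sum of the conditional means of $G_i\Delta_i$. The random part of $V$ is of second order in the matrix, so $V$ is nearly constant. For $f(x)=e^{\mathrm{i}\theta x}$, this is the differential equation of the normal characteristic function. $\blacksquare$
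\end{remark}

\section{AR Test with Fixed Effects}\label{s3}

Now let $u_{it}=\xi_i+\eta_t+\epsilon_{it}$ in Equation (\ref{model}). Put $\bJ_m=\bI_m-m^{-1}\boldsymbol{\iota}_m\boldsymbol{\iota}_m'$, where $\boldsymbol{\iota}_m$ is a vector of ones. The fixed effects are removed by $\bJ=\bJ_T\otimes\bJ_n$. This is a projection of rank $N^*=(n-1)(T-1)$, and each of its diagonal entries equals $N^*/N$.

Let $\bX^*=\bJ\bX$, and let $\bP^*=\bP_{[\bX^*,\bJ\bZ]}$ have rank $K^*$ and diagonal entries $p_{ii}^*$. Define
\[
\lambda=\frac{K^*}{N},\qquad \lambda^*=\frac{K^*}{N^*},\qquad h=\frac1{K^*}\sum_{i=1}^N(p^*_{ii})^2,
\]
and write $\bar\lambda=\lim\lambda$ and $\bar h=\mathrm{plim}\,h$. With $\widehat{\be}^*=(\bI_N-\bP_{\bX^*})\bJ\mathbf{y}$, the statistic of JL, centered as in \citet{AG}, is
\[
AR_{FE}=\frac{\widehat{\be}^{*\prime}(\bP^*-\lambda^*\bI_N)\widehat{\be}^*}{\sqrt{K^*\widehat\Phi^*}},
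\]
where $\widehat\Phi^*$ estimates
\begin{equation}\label{Phi}
\Phi^*=(\mu_4-3\sigma^4)(\bar h-\bar\lambda)+2\sigma^4(1-\bar\lambda).
\end{equation}

\begin{description}
\item[Assumption 1'] Given $\bX$, the $\epsilon_{it}$ are independent with mean zero, variance $\sigma^2>0$, fourth moment $\mu_4$, and sixth moments bounded by a constant.
\item[Assumption 2'] $K^*\to\infty$ and $K^*/N\le C_p^*$ for a constant $C_p^*<1$.
\end{description}

JL also assume identical distributions, eighth moments, and a nonsingular limit of $\bX^{*\prime}\bX^*/N$. We use none of these. They require $n<T$ as well, in a footnote to their introduction. Since $K^*\le Ln^2$, Assumption 2' forces $n\to\infty$, so $n<T$ implies $T\to\infty$.

\begin{proposition}\label{p2}
Let Assumptions 1' and 2' hold and let $\widehat\Phi^*\overset{p}{\to}\Phi^*$. Suppose that $n<T$ or, more generally, that $T\to\infty$ or $\bar\lambda=0$. Then $\Phi^*>0$ unless both $\mu_4=\sigma^4$ and $\bar h=1$. Outside that degenerate case, $AR_{FE}\overset{d}{\to}N(0,1)$ under $H_0$.
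\end{proposition}

\begin{remark}[The degenerate case]\label{r2}
The equality $\mu_4=\sigma^4$ means that the shocks take only the values $\pm\sigma$. JL do not list this exception, because they infer $\bar h<1$ from $h<1$. Appendix \ref{aB} shows that the degenerate case can occur under their assumptions. Whenever it occurs, the conclusion fails for some consistent $\widehat\Phi^*$, so no proof can cover it. $\blacksquare$
\end{remark}

\begin{remark}[Short panels]\label{r3}
The condition that $T\to\infty$ or $\bar\lambda=0$ is also necessary. If $T$ is fixed and $\Phi^*>0$, the same proof gives
\begin{equation}\label{short}
AR_{FE}\overset{d}{\to}N\Big(0,\;1-\frac{2\sigma^4\bar\lambda}{(T-1)\Phi^*}\Big).
\end{equation}
This matters for the independent clusters discussed by JL, where Assumption 2' can hold with a small $T$. The discrepancy comes entirely from the last term of Equation (\ref{Phi}), where the exact variance has $1-\lambda^*$ in place of $1-\bar\lambda$. See Appendix \ref{aB}. $\blacksquare$
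\end{remark}

\section{Conclusion}\label{s4}

The null distribution of the AR test for peer effects follows from one leave-one-out expansion and the algebra of nested projections. The argument applies to any sets of potential peers. Like the two propositions of JL, it takes a consistent variance estimator as given. We have not revisited the construction of that estimator or the power of the test.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{aA}

In this appendix $i$ and $j$ run over all $N$ observations, and $\mathrm{i}=\sqrt{-1}$. Let $\bz$ have independent entries with mean zero, variance one and finite fourth moments. The variables $\zeta_i^2-1$ and $\zeta_i\zeta_j$ $(i<j)$ are pairwise uncorrelated. Hence every symmetric matrix $\mathbf{M}=[m_{ij}]$ satisfies
\begin{equation}\label{var}
\Var(\bz'\mathbf{M}\bz)=2\|\mathbf{M}\|_F^2+\sum_i(\E\zeta_i^4-3)m_{ii}^2 .
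\end{equation}

\begin{lemma}\label{lem}
Let $\bA=[a_{ij}]$ be symmetric and nonrandom with $\|\bA\|_F\le\kappa$. Suppose that $\E\zeta_i^4\le\kappa$ for all $i$, and that $\E\zeta_i^6\le\kappa$ whenever $a_{ii}\neq0$. Put $W=\bz'\bA\bz-\tr\bA$ and $\omega^2=\Var(W)$. Then, for all real $\theta$,
\[
\big|\E e^{\mathrm{i}\theta W}-e^{-\omega^2\theta^2/2}\big|\le C(\theta^2+|\theta|^3)\|\bA\|,
\]
where $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem}}]
The constant $C$ may change from line to line. Let $\bB$ be $\bA$ with its diagonal set to zero, so that $\|\bB\|\le2\|\bA\|$. Let $s_i=\sum_{j\ne i}a_{ij}\zeta_j$ be the $i$th entry of $\bB\bz$, and put
\[
G_i=a_{ii}(\zeta_i^2-1)+\zeta_is_i,\qquad \Delta_i=a_{ii}(\zeta_i^2-1)+2\zeta_is_i .
\]
Then $W=\sum_iG_i$, and neither $s_i$ nor $W_i=W-\Delta_i$ involves $\zeta_i$. Writing $\E_i$ for the expectation over $\zeta_i$ alone, we have $\E_iG_i=0$ and
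\[
V_i\equiv\E_i(G_i\Delta_i)=a_{ii}^2(\E\zeta_i^4-1)+3c_is_i+2s_i^2,\qquad c_i=a_{ii}\E\zeta_i^3 .
\]

First, $V=\sum_iV_i$ is nearly constant. By (\ref{var}), $\E V=\omega^2$. Up to a constant, $V$ equals $3\mathbf{c}'\bB\bz+2\bz'\bB^2\bz$, where $\|\mathbf{c}\|\le C$. Applying (\ref{var}) to $\bB^2$ gives
\begin{equation}\label{conc}
\|V-\omega^2\|_2\le3\|\bB\mathbf{c}\|+C\|\bB^2\|_F\le C\|\bB\|\,(\|\mathbf{c}\|+\|\bB\|_F)\le C\|\bA\| .
\end{equation}

Next, let $r_i$ be the Euclidean length of row $i$ of $\bA$, so that $r_i\le\|\bA\|$ and $\sum_ir_i^2\le\kappa^2$. Expanding the fourth power gives $\E s_i^4\le(\kappa+3)r_i^4$. As $\zeta_i$ and $s_i$ are independent and $|a_{ii}|\le r_i$, both $\|G_i\|_3$ and $\|\Delta_i\|_3$ are at most $Cr_i$. Hence $\|V_i\|_{3/2}\le\|G_i\Delta_i\|_{3/2}\le Cr_i^2$.

Take $f(x)=e^{\mathrm{i}\theta x}$. Since $\E[G_if(W_i)]=0$ and $\E[G_i\Delta_if'(W_i)]=\E[V_if'(W_i)]$,
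\begin{align*}
\E[G_if(W)-V_if'(W)]={}&\E\big[G_i\{f(W)-f(W_i)-\Delta_if'(W_i)\}\big]\\
&-\E\big[V_i\{f'(W)-f'(W_i)\}\big].
\end{align*}
Because $|f''|=\theta^2$, the right side has modulus at most $\theta^2\E(|G_i|\Delta_i^2+|V_i\Delta_i|)$, which is at most $C\theta^2r_i^3$ by H\"older's inequality. Summing over $i$ gives
\begin{equation}\label{stein}
\big|\E[Wf(W)-Vf'(W)]\big|\le C\theta^2\|\bA\| .
\end{equation}

Finally, let $\varphi(\theta)=\E e^{\mathrm{i}\theta W}$. By (\ref{conc}), (\ref{stein}) and $|f'|=|\theta|$,
\[
|\varphi'(\theta)+\omega^2\theta\varphi(\theta)|=\big|\E[Wf(W)-\omega^2f'(W)]\big|\le C(|\theta|+\theta^2)\|\bA\| .
\]
The lemma now follows from
\[
\varphi(\theta)-e^{-\omega^2\theta^2/2}=\int_0^\theta e^{-\omega^2(\theta^2-x^2)/2}\,\{\varphi'(x)+\omega^2x\varphi(x)\}\,dx,
\]
since the exponential in the integrand is at most one.
\end{proof}

We apply the lemma given $\bX$, with $\bA$ a function of $\bX$ and $\kappa$ a constant. Suppose that $\|\bA\|\to0$ and that $\Var(W|\bX)$ tends in probability to a constant $v\ge0$. Then $\E(e^{\mathrm{i}\theta W}|\bX)\overset{p}{\to}e^{-v\theta^2/2}$. Bounded convergence and L\'evy's continuity theorem give
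\begin{equation}\label{clt}
W\overset{d}{\to}N(0,v).
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
Let $\bH=\bP-\bD$. Both $\bP$ and $\bD$ lie between $\mathbf{0}$ and $\bI_N$, so $\|\bH\|\le1$. Also, $\|\bH\|_F^2=K-\sum_ip_{ii}^2$ lies between $(1-C_p)K$ and $K$. Under $H_0$ we have $\widetilde{\bu}=\bu-\bP_{\bX}\bu$, so
\[
\widetilde{\bu}'\bH\widetilde{\bu}=\bu'\bH\bu-2(\bP_{\bX}\bu)'(\bP_{\bX}\bH\bu)+(\bP_{\bX}\bu)'\bH(\bP_{\bX}\bu)=\bu'\bH\bu+O_p(1).
\]
The last step holds because $\|\bP_{\bX}\bu\|^2$ and $\|\bP_{\bX}\bH\bu\|^2$ have conditional means at most $L\|\bO\|$, which is bounded.

Take $\bz=\bO^{-1/2}\bu$ and $\bA=\bO^{1/2}\bH\bO^{1/2}/\sqrt K$. The diagonal of $\bA$ is zero, so $W=\bu'\bH\bu/\sqrt K$ and four moments suffice. Moreover, $\|\bA\|_F\le\|\bO\|$ and $\|\bA\|\le\|\bO\|/\sqrt K\to0$. The variance $\Var(W|\bX)=2\|\bA\|_F^2$ tends to $\Phi$ by definition, and it is at least $2\underline{\varsigma}^4(1-C_p)>0$. Now apply (\ref{clt}) and Slutsky's theorem.
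\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
The ranges of $\bP_{\bX^*}$, $\bP^*$ and $\bJ$ are nested, in increasing order. Under $H_0$ we therefore have $\widehat{\be}^*=(\bJ-\bP_{\bX^*})\be$ and
\begin{equation}\label{num}
\widehat{\be}^{*\prime}(\bP^*-\lambda^*\bI_N)\widehat{\be}^*=\be'\bH^*\be-(1-\lambda^*)\be'\bP_{\bX^*}\be,\qquad\bH^*=\bP^*-\lambda^*\bJ .
\end{equation}
The last term is $O_p(1)$, since $0\le\lambda^*\le1$ and $\E(\be'\bP_{\bX^*}\be)\le\sigma^2L$.

Write $\bH^*=(1-\lambda^*)\bP^*-\lambda^*(\bJ-\bP^*)$. The two projections here have orthogonal ranges, of dimensions $K^*$ and $N^*-K^*$. Hence
\[
\tr\bH^*=0,\qquad\|\bH^*\|\le1,\qquad\|\bH^*\|_F^2=K^*(1-\lambda^*).
\]
The diagonal entries of $\bH^*$ are $p_{ii}^*-\lambda$, and their squares sum to $K^*(h-\lambda)$.

Take $\bz=\be/\sigma$ and $\bA=\sigma^2\bH^*/\sqrt{K^*}$. Then $W=\be'\bH^*\be/\sqrt{K^*}$, $\|\bA\|_F\le\sigma^2$ and $\|\bA\|\to0$. By (\ref{var}),
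\begin{equation}\label{exact}
\Var(W|\bX)=(\mu_4-3\sigma^4)(h-\lambda)+2\sigma^4(1-\lambda^*).
\end{equation}
Recall that $n\to\infty$. Thus $\lambda^*=\lambda\frac{n}{n-1}\frac{T}{T-1}\to\bar\lambda$ if $T\to\infty$ or $\bar\lambda=0$. So (\ref{exact}) tends in probability to $\Phi^*$, and $W\overset{d}{\to}N(0,\Phi^*)$ by (\ref{clt}). When $\Phi^*>0$, (\ref{num}) and Slutsky's theorem give $AR_{FE}\overset{d}{\to}N(0,1)$.

It remains to check positivity. We have $h\ge\lambda$ from the sum of squares above, and $h\le1$ because $0\le p_{ii}^*\le1$. Hence both terms in
\[
\Phi^*=(\mu_4-\sigma^4)(\bar h-\bar\lambda)+2\sigma^4(1-\bar h)
\]
are nonnegative. As $\bar\lambda<1$, they vanish together exactly when $\bar h=1$ and $\mu_4=\sigma^4$.
\end{proof}

\section{Necessity of the Conditions}\label{aB}

\noindent\textbf{The degenerate case (Remark \ref{r2}).}
If $\Phi^*=0$ and $\widehat\Phi^*$ is consistent, then so is $4\widehat\Phi^*$. The two resulting statistics differ by a factor of two, so they cannot both be asymptotically standard normal.

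For an example, let $T=2n$ and $L=1$, let all other individuals be potential peers, and let the shocks be independent fair signs. Set $x_{it}=\sqrt T$ if $t=i$ and $x_{it}=0$ otherwise. Then $\bX^{*\prime}\bX^*/N=(n-1)/n\to1$. Write $\mathbf{f}_j$ and $\mathbf{e}_i$ for the unit vectors of $\mathbb{R}^T$ and $\mathbb{R}^n$. Up to scale, the columns of $\bJ\bZ$ are $\bJ_T\mathbf{f}_j\otimes\bJ_n\mathbf{e}_i$ for distinct $i,j\le n$. Since $\sum_i\bJ_n\mathbf{e}_i=\mathbf{0}$, their span also contains these vectors for $i=j$, and hence contains $\bX^*$. Therefore
\[
\bP^*=\bP_{[\bJ_T\mathbf{f}_1,\dots,\bJ_T\mathbf{f}_n]}\otimes\bJ_n,\qquad K^*=n(n-1),\qquad\lambda<1/2 .
\]
For the $n^2$ observations with $t\le n$, the diagonal entry of $\bP^*$ is $(1-1/T)(1-1/n)$, so $h\to1$. All assumptions of JL hold, and $\Phi^*=0$.

\medskip
\noindent\textbf{Short panels (Remark \ref{r3}).}
If $T$ is fixed, then $\lambda^*\to\bar\lambda T/(T-1)$, and (\ref{exact}) tends to $\Phi^*-2\sigma^4\bar\lambda/(T-1)$. Equation (\ref{short}) follows from (\ref{clt}) and (\ref{num}). If $T$ does not tend to infinity, it is constant along a subsequence, so the limit is not standard normal unless $\bar\lambda=0$.

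For an example, take $T=3$, normal shocks, and one regressor drawn i.i.d.\ standard normal, independently of the shocks. Arrange the individuals in pairs, each being the other's only potential peer. Any $n-1$ of the vectors $\bJ_n\mathbf{e}_i$ are linearly independent, so $n-1\le K^*\le n+1$ almost surely. Then $\bar\lambda=1/3$, and the limiting variance in (\ref{short}) is $3/4$.

\begin{thebibliography}{99}

\bibitem[Anatolyev and Gospodinov(2011)]{AG}
Anatolyev, S. and Gospodinov, N. (2011). Specification testing in models with many instruments. \emph{Econometric Theory} 27, 427--441.

\bibitem[Bekker(1994)]{Bekker}
Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Bhansali et al.(2007)]{BGK}
Bhansali, R. J., Giraitis, L. and Kokoszka, P. S. (2007). Convergence of quadratic forms with nonvanishing diagonal. \emph{Statistics \& Probability Letters} 77, 726--734.

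\bibitem[Boot and Juodis(2026)]{BJ}
Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

\bibitem[Cai et al.(2026)]{CLG}
Cai, L., Li, W. and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

\bibitem[Chao et al.(2012)]{Chao}
Chao, J. C., Swanson, N. R., Hausman, J. A., Newey, W. K. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28, 42--86.

\bibitem[Chatterjee(2008)]{Chatterjee}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.

\bibitem[Chen and R\"ollin(2010)]{CR}
Chen, L. H. Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Crudu et al.(2026)]{CMS}
Crudu, F., Mellace, G. and S\'andor, Z. (2026). Jackknife instrumental variable inference. arXiv:2604.15437.

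\bibitem[de Jong(1987)]{deJong}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75, 261--277.

\bibitem[Dicker and Erdogdu(2017)]{DE}
Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. \emph{Annals of Statistics} 45, 386--414.

\bibitem[G\"otze and Tikhomirov(2002)]{GT}
G\"otze, F. and Tikhomirov, A. N. (2002). Asymptotic distribution of quadratic forms and applications. \emph{Journal of Theoretical Probability} 15, 423--475.

\bibitem[Hansen et al.(2008)]{HHN}
Hansen, C., Hausman, J. and Newey, W. (2008). Estimation with many instrumental variables. \emph{Journal of Business \& Economic Statistics} 26, 398--422.

\bibitem[Jung and Liu(2025)]{JL}
Jung, H. and Liu, X. (2025). Testing for peer effects without specifying the network structure. arXiv:2306.09806, version of October 2025.

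\bibitem[Privault and Serafin(2020)]{PS}
Privault, N. and Serafin, G. (2020). Berry-Esseen bounds for functionals of independent random variables. arXiv:2010.04387.

\bibitem[Shao and Zhang(2019)]{SZ}
Shao, Q.-M. and Zhang, Z.-S. (2019). Berry-Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Annals of Probability} 47, 61--108.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} 2, 583--602.

\bibitem[Tikhomirov(1980)]{Tikhomirov}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\end{thebibliography}

\end{document}
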